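\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qf}[1]{\langle #1\rangle}
\newcommand{\dett}{{\det}_{2}}
\allowdisplaybreaks

\begin{document}
\title{The point process with antipodal interactions\\ at negative temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the point process
\begin{align*}
\frac{1}{Z_n}\prod_{1\le j<k\le n}|e^{i\theta_j}+e^{i\theta_k}|^{\beta}\prod_{j=1}^n d\theta_j,\qquad \theta_1,\ldots,\theta_n\in(-\pi,\pi],
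\end{align*}
for $\beta<0$, when each point is attracted by the antipodes of the others. It exists if and only if $\beta>-(n-1)/\lfloor n^2/4\rfloor$. Writing $\beta=-4(n-1)/(n^2+u)$, we find three regimes as $n\to\infty$. If $u/n\to\infty$, the points equidistribute. If $u/n\to s_0\in(0,\infty)$, the empirical measure converges in law to the distribution of the direction of a planar Gaussian vector with random covariance. The logarithm of the axis ratio of this Gaussian has density proportional to
\begin{align*}
\frac{\tanh^2(t/2)}{\cosh^{2s_0}(t/2)\,\sqrt{t^2-(t\coth t-1)^2}},\qquad t>0.
\end{align*}
If $u/n\to0$, the points collapse into two antipodal clusters, whose imbalance asymptotically follows a discrete Cauchy law. In each regime we obtain $Z_n$ up to a factor $1+o(1)$. For bounded $u$ the answer depends on the parity of $n$.
\end{abstract}

\section{Introduction}

Particles with a logarithmic attraction have a Gibbs measure only if the attraction is weak enough. Beyond a certain strength the partition function diverges, because the particles collapse. The classical example is the point vortex gas at negative temperature \cite{CLMP,Kiessling}. On the unit circle, the basic example is the circular $\beta$-ensemble (C$\beta$E), which exists for $\beta>-2/n$.

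\medskip In \cite{Charlier}, Charlier introduced the point process with antipodal interactions
\begin{align}\label{process}
\frac{1}{Z_n}\prod_{1\le j<k\le n}|e^{i\theta_j}+e^{i\theta_k}|^{\beta}\prod_{j=1}^n d\theta_j,\qquad \theta_1,\ldots,\theta_n\in(-\pi,\pi].
\end{align}
For fixed $\beta>0$, he obtained the asymptotics of $Z_n$ and of the generating function of smooth linear statistics. He also showed that the points gather in a single short arc, so that the empirical measure $\mu_n=\frac1n\sum_j\delta_{\theta_j}$ converges in law to $\delta_U$, where $U\sim\mathrm{Uniform}(-\pi,\pi]$. This limit is random only because of rotational symmetry.

\medskip We ask what happens when the antipodes attract, that is, when $\beta<0$. Two nearby points then have no singular interaction. A collapse requires two opposite clusters, each holding the other together, and every point has to choose a side. At which temperature does this happen, what shapes does the system take on the way, and how evenly are the points shared? The first question has an elementary answer.

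\begin{theorem}\label{thm:threshold}
For $n\ge2$, we have $Z_n<\infty$ if and only if $\beta>-(n-1)/\lfloor n^2/4\rfloor$.
\end{theorem}

From now on $\beta<0$ depends on $n$ and lies in this range. We parametrize it as
\begin{align}\label{def u}
\beta=-\frac{4(n-1)}{n^2+u},\qquad u=u_n>\begin{cases}0,&n\text{ even},\\-1,&n\text{ odd}.\end{cases}
\end{align}
For $t\ge0$ and $\psi\in\R$, let
\begin{align*}
d\nu_{t,\psi}(\theta)=\frac{1}{\cosh t-\sinh t\,\cos 2(\theta-\psi)}\,\frac{d\theta}{2\pi}.
\end{align*}
This is the angular Gaussian distribution \cite{Tyler}: the law of the argument of a centered planar Gaussian vector whose level ellipses have axis ratio $e^t$ and major axis in direction $\psi$. For $t>0$, define
\begin{align*}
\Omega(t)=t^2-(t\coth t-1)^2>0,\qquad \omega_s(t)=\frac{\tanh^2(t/2)}{\cosh^{2s}(t/2)\sqrt{\Omega(t)}}.
\end{align*}
Our main result is part (ii) of the next theorem. In a window of width $n^{-2}$ in $\beta$, the \emph{shape} of the limit of $\mu_n$ is random, and its law is explicit. We view $\mu_n$ as a measure on $\R/2\pi\Z$ and use the weak topology.

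\begin{theorem}\label{thm:empirical}
Let $\beta$ be as in \eqref{def u}, and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $u/n\to\infty$, then $\mu_n\to\frac{d\theta}{2\pi}$ in probability.
\item[(ii)] If $u/n\to s_0\in(0,\infty)$, then $\mu_n\to\nu_{T,U}$ in law, where $T$ is independent of $U$ and has density proportional to $\omega_{s_0}$ on $(0,\infty)$.
\item[(iii)] If $u/n\to0$, then $\mu_n\to\frac12(\delta_U+\delta_{U+\pi})$ in law.
\end{itemize}
\end{theorem}

Every sequence \eqref{def u} has a subsequence in one of these regimes. The following theorem therefore describes $Z_n$ at all negative temperatures, arbitrarily close to the threshold.

\begin{theorem}\label{thm:Z}
In the three regimes of Theorem \ref{thm:empirical},
\begin{align*}
\frac{Z_n}{(2\pi)^n}=(1+o(1))\times\begin{cases}
\displaystyle \frac{2^{-n\beta/2}}{\sqrt\pi}\,\Gamma\Big(1+\frac{n\beta}{4}\Big)\Gamma\Big(\frac12-\frac{n\beta}{4}\Big),& u/n\to\infty,\\[3mm]
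\displaystyle 4n\int_0^\infty\omega_{s_0}(t)\,dt,& u/n\to s_0\in(0,\infty),\\[3mm]
\displaystyle \sqrt{\frac{32}{\pi}}\;n^{3/2}\sum_{q\in n+2\Z}\frac{1}{u+q^2},& u/n\to0.
\end{cases}
\end{align*}
\end{theorem}

The last sum equals $\frac{\pi}{2\sqrt u}\coth\frac{\pi\sqrt u}{2}$ for even $n$, and $\frac{\pi}{2\sqrt u}\tanh\frac{\pi\sqrt u}{2}$ for odd $n$ (continued analytically to $u>-1$). The index $q$ is the difference between the sizes of the two clusters, and it can be read off from linear statistics.

\begin{theorem}\label{thm:linear}
Let $\beta$ be as in \eqref{def u}, with $u/n\to0$. After adding one coin flip to the probability space, there are independent random variables $U_n\sim\mathrm{Uniform}(-\pi,\pi]$ and $Q_n\in n+2\Z$ with the following properties. The law of $Q_n$ is within $o(1)$ in total variation of the law on $n+2\Z$ with weights proportional to $1/(u+q^2)$. Moreover, let $g:\R\to\R$ be $2\pi$-periodic and Lipschitz.
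\begin{itemize}
\item[(a)] If $g(\theta+\pi)=-g(\theta)$, then $(2+u)^{-1/2}\big(\sum_jg(\theta_j)-Q_ng(U_n)\big)\to0$ in probability. In particular, if also $u\to\infty$, then
\begin{align*}
\frac{1}{\sqrt u}\sum_{j=1}^ng(\theta_j)\xrightarrow{\ \mathrm{law}\ }\mathcal C\,g(U),
\end{align*}
where $\mathcal C$ is a standard Cauchy variable independent of $U$.
\item[(b)] If $u=o(n/\log n)$, then, with no symmetry assumption on $g$,
\begin{align*}
\sum_{j=1}^ng(\theta_j)-\frac{n+Q_n}{2}\,g(U_n)-\frac{n-Q_n}{2}\,g(U_n+\pi)\to0\quad\text{in probability}.
\end{align*}
Furthermore, if $\mathrm{diam}_n=\max_{j,k}|\sin(\theta_j-\theta_k)|$, then $\frac{u+Q_n^2}{n}\log\frac{1}{\mathrm{diam}_n}$ converges in law to a standard exponential variable.
\end{itemize}
\end{theorem}

The proofs separate each point $e^{i\theta_j}$ into its square and a sign. The squares form a C$\beta$E with parameter $\beta/2$, reweighted by the partition function of the signs. Near $\beta=-4/n$ this C$\beta$E is almost M\"obius invariant, which produces the family $\nu_{t,\psi}$. The signs break this invariance. Their partition function converges to a regularized determinant depending on $t$, which we evaluate in closed form. The main technical task is to control this partition function uniformly in $t$, since $t$ is at least of order $n$ when $u$ is bounded.

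\paragraph{Other attractive log-gases.}
We know of no earlier work on \eqref{process} for $\beta<0$. The closest results concern the following models.
\begin{itemize}
\item[(a)] For the attractive log-gas on a torus, Grotto \cite{Grotto} proves convergence of the partition function to a regularized determinant at small coupling in dimension two. Delgadino, Gvalani and Rosenzweig \cite{DGR} bound it uniformly in $n$, in dimensions $d\ge2$, on compact subsets of the subcritical range. When $n\beta$ stays away from $-4$, the first formula of Theorem \ref{thm:Z} is of this kind. Regimes (ii) and (iii) lie at the critical coupling.
\item[(b)] For log-gases on the sphere with general couplings and fixed $n$, Andreasson and Svensson \cite{AS} determine the critical temperatures, the order of the pole of the partition function, and the support of the collapsed measure. Theorem \ref{thm:threshold} is an analogue of their criterion.
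\item[(c)] For the M\"obius invariant gas on the sphere, Andreasson, Berman and Svensson \cite{ABS} remove the symmetry by requiring the center of mass to vanish, and show that this improves integrability. We use the same idea in Lemma \ref{lem:regular}. For odd $n$, they announce asymptotics for the logarithm of the reduced partition function with error $O(\log n)$. The law of $T$ is only visible at precision $o(1)$.
\end{itemize}
That a manifold of mean-field minimizers is weighted by a fluctuation determinant is classical for compact manifolds and smooth interactions \cite{Bolthausen}. Here the manifold is noncompact, the interaction is singular, and it is the fluctuations of the signs that cause the collapse. Indeed, by \eqref{disintegration} and Lemma \ref{lem:regular} below, without the signs $T$ would have density proportional to $\tanh(t/2)\cosh^{-2s_0-2}(t/2)$, which is still integrable at $s_0=0$.

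\paragraph{Conclusion.}
At negative temperature, \eqref{process} passes from equidistribution to two antipodal clusters through a window of random angular Gaussian shapes. We do not obtain rates of convergence. It would also be interesting to know what replaces $\omega_s$ for the process with mirror-type interactions \cite{Mirror}.

\section{Preliminary lemmas}\label{sec:prelim}

Let $n\ge15$, let $\iota\in\{0,1\}$ be the parity of $n$, and set
\begin{align}\label{def c s}
c=-\frac{n\beta}{4}\in(0,1),\qquad s=n-1-cn=\frac{cu}{n}>-\frac1n,\qquad \kappa=1+s+c.
\end{align}
In regime (i), $s\to\infty$. In regimes (ii) and (iii), $s=u/n+o(1)$ is bounded and $c\to1$. The letter $C$ denotes constants that do not depend on $n$, on the configuration, or on the parameters $a,t$ below. When $s$ is bounded, they may depend on the bound. Euler's constant is denoted by $\gamma$.

Let $\T=\R/\pi\Z$, with uniform probability measure $m$. Up to a null set we identify $\T$ with $I=(-\frac\pi2,\frac\pi2)$. Write $e^{i\theta_j}=\sigma_je^{i\vartheta_j}$, where $\sigma_j=\pm1$ and $\vartheta_j$ is a real representative of $\theta_j$ modulo $\pi$. For a real symmetric array $H$, put
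\begin{align*}
\qf{H}=-\frac1n\sum_{j\ne k}\sigma_j\sigma_kH_{jk},\qquad \|H\|^2=\frac1{n^2}\sum_{j\ne k}H_{jk}^2,\qquad Q=\sum_{j=1}^n\sigma_j.
\end{align*}
An even function $H$ of one variable stands for the array $H(\vartheta_j-\vartheta_k)$. In particular $\qf{1}=1-Q^2/n$. Define
\begin{align*}
G(x)=\log|\cot\tfrac x2|,\qquad w_j=e^{2i\vartheta_j},\qquad \Delta(\boldsymbol\vartheta)=\prod_{j<k}|w_j-w_k|=\prod_{j<k}|2\sin(\vartheta_j-\vartheta_k)|.
\end{align*}
Since $4\cos^2\frac x2=|2\sin x|e^{G(x)}$ and $G(x+\pi)=-G(x)$, we have
\begin{align}\label{factorization}
\prod_{j<k}|e^{i\theta_j}+e^{i\theta_k}|^\beta=\Delta(\boldsymbol\vartheta)^{-2c/n}\,e^{c\qf{G}}.
\end{align}
Dyson's integral (see \cite{FW}) states that, for $c<1$,
\begin{align}\label{Dyson}
D_n(c):=\int_{\T^n}\Delta^{-2c/n}dm^n=\frac{\Gamma(1-c)}{\Gamma(1-c/n)^n}.
\end{align}
For $c\in[0,1)$ we have $D_n(c)\asymp1/(1-c)$, and $D_n(c)\ge1$ by Jensen's inequality. Let $\bP$ be the law on $\T^n$ with density $\Delta^{-2c/n}/D_n(c)$, and let $\sP_0$ be the uniform law of the signs. For any choice of the representatives $\vartheta_j$,
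\begin{align}\label{Z as expectation}
Z_n=(2\pi)^nD_n(c)\,\bE\,\sE_0\,e^{c\qf{G}}.
\end{align}

\paragraph{The signs.}
For $a\ge0$, let $\Theta_n(a)=\sE_0e^{-aQ^2/n}$, and let $\sP_a$ have density $e^{-aQ^2/n}/\Theta_n(a)$ with respect to $\sP_0$.

\begin{lemma}\label{lem:signs}
The following hold uniformly in $a\ge0$.
\begin{itemize}
\item[(a)] $\Theta_n(a)\asymp e^{-a\iota/n}\big((1+a)^{-1/2}+n^{-1/2}\big)$, and $\sE_ae^{a(Q^2-\iota)/(2n)}\le C$.
\item[(b)] $\sE_aF(\qf{H})\le C\,\sE_0F(5\qf{H})$ for every convex $F:\R\to[0,\infty)$.
\item[(c)] $\sE_a\qf{H}^2\le C\|H\|^2$, and $\sE_a(\sum_j\sigma_jh_j)^2\le C\sum_jh_j^2$ for real $h_j$. There is an absolute constant $\eta>0$ such that $\sE_ae^{\qf{H}}\le C$ whenever $\|H\|\le\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $a\le1$, we have $e^{-1}\le\Theta_n(a)\le1$. For $a\ge1$, the upper bound follows from $\sP_0(Q=q)\le Cn^{-1/2}$ and $\sum_{q\in n+2\Z}e^{-a(q^2-\iota)/n}\le C(1+\sqrt{n/a})$. For the lower bound, keep the values $q\in n+2\Z$ with $|q|\le\max(1,\sqrt{n/a})$, each of which has probability at least $n^{-1/2}/C$. The expectation in the second claim equals $e^{-a\iota/(2n)}\Theta_n(a/2)/\Theta_n(a)$, and is therefore bounded.

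(b) Let $S$ be a set of $k=\lfloor n/2\rfloor$ indices. Since $\sP_0(Q=q\mid\sigma_S)\le Cn^{-1/2}$, the proof of (a) gives $\sE_0(e^{-aQ^2/n}\mid\sigma_S)\le C\Theta_n(a)$. So the law of $\sigma_S$ under $\sP_a$ is at most $C$ times its law under $\sP_0$. Let $X_S=\sE_0(\qf{H}\mid\sigma_S)$, which is the part of $\qf{H}$ with both indices in $S$. Then $\qf{H}$ is the average over $S$ of $\lambda X_S$, where $\lambda=\frac{n(n-1)}{k(k-1)}\le5$. Two applications of Jensen's inequality give
\begin{align*}
\sE_aF(\qf{H})\le\max_S\sE_aF(\lambda X_S)\le C\max_S\sE_0F(\lambda X_S)\le C\,\sE_0F(\lambda\qf{H}).
\end{align*}
The right-hand side is nondecreasing in $\lambda\ge0$, because $\sE_0\qf{H}=0$.

(c) We have $\sE_0\qf{H}^2=2\|H\|^2$. For $p\ge2$, Bonami's inequality \cite[Theorem 9.21]{ODonnell} bounds the $L^p(\sP_0)$ norm of $\qf{H}$ by $p-1$ times its $L^2$ norm. The first and third claims follow from (b), the third after expanding the exponential. The second follows from the first, since $(\sum\sigma_jh_j)^2=\sum h_j^2-n\qf{h\otimes h}$ and $n\|h\otimes h\|\le\sum h_j^2$.
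\end{proof}

We next decompose $G$ into scales. For $0<\ell\le\frac\pi2$, define $T_\ell$ by $T_\ell(x)=(1-|x|/\ell)_+$ on $[-\frac\pi2,\frac\pi2]$ and $T_\ell(x+\pi)=-T_\ell(x)$. Taylor's formula at $\frac\pi2$ gives
\begin{align*}
G=\int_{(0,\pi/2]}T_\ell\,\tau(d\ell),\qquad \tau(d\ell)=\frac{\ell\cos\ell}{\sin^2\ell}\,d\ell+\frac\pi2\,\delta_{\pi/2}.
\end{align*}
The density of $\tau$ is at most $1/\ell$ and equals $1/\ell+O(1)$. Let $\chi_v$ equal $\one_{[v,v+\ell)}$ on $[v,v+\pi)$ and satisfy $\chi_v(x+\pi)=-\chi_v(x)$. Then $T_\ell(x-x')=\ell^{-1}\int_0^\pi\chi_v(x)\chi_v(x')dv$, and hence
\begin{align}\label{one scale}
\qf{T_\ell}=\frac1{n\ell}\int_0^\pi(N_v-Q_v^2)\,dv\le1,\qquad N_v=\sum_j\chi_v(\vartheta_j)^2,\quad Q_v=\sum_j\sigma_j\chi_v(\vartheta_j).
\end{align}
For $0<L\le1$, put $G_L=\int_{(L,\pi/2]}T_\ell\,\tau(d\ell)$. Since $0\le1-T_\ell(x)\le\min(2,|x|/\ell)$,
\begin{align}\label{GL}
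G_L(0)=\log\tfrac1L+O(1),\qquad |G_L(x)-G_L(0)|\le C\log(1+|x|/L)\le C|x/L|^{1/4}.
\end{align}
For distinct points $\vartheta_j\in\T$, let $d_j$ be the gap from $\vartheta_j$ to the next point in the positive direction, and let
\begin{align*}
\Lambda_L(\boldsymbol\vartheta)=\frac1n\sum_{j=1}^n\log^+\frac{L}{nd_j}.
\end{align*}
Under $m^n$ the vector $(d_j/\pi)$ is uniform on the simplex. The product of any $k$ of the variables $(nd_j)^{-1/2}$ therefore has mean $n^{-k/2}\Gamma(n)/\Gamma(n-k/2)\le1$. Expanding $\prod_j(1+(nd_j)^{-1/2})$, we obtain
\begin{align}\label{Dirichlet}
\int_{\T^n}e^{n\Lambda_1/2}dm^n\le2^n.
\end{align}
The next lemma bounds the short-range interaction of the signs for every fixed configuration. The use of positivity and nearest-neighbor distances goes back to Onsager \cite{Onsager}. Scale decompositions and occupation numbers are also used in \cite{DGR}.

\begin{lemma}\label{lem:short}
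For distinct $\vartheta_j\in\T$, $0<L\le1$ and $\lambda\ge0$,
\begin{align*}
\sE_0\,e^{\lambda\qf{G-G_L}}\le\exp\big(96\lambda^2+8\lambda(\Lambda_L(\boldsymbol\vartheta)+\log4)\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $\ell=Ly$ with $0<y\le1$. In \eqref{one scale}, write $\qf{T_\ell}=A_y+B_y$, where $A_y$ comes from those $v$ with $N_v\le n\sqrt y$.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\sE_0Q_v^4\le3N_v^2$, we have $\sE_0e^{\lambda(N_v-Q_v^2)}\le e^{3\lambda^2N_v^2/2}$. Split each of $[0,\frac\pi2)$ and $[\frac\pi2,\pi)$ into arithmetic progressions of step $\ell$. Along one progression the arcs $[v,v+\ell)$ are disjoint in $\T$. So the $Q_v$ are independent, and the $v$ contributing to $A_y$ satisfy $\sum N_v^2\le n^2\sqrt y$. Jensen's inequality over the progressions and the two halves gives $\sE_0e^{\lambda A_y}\le e^{6\lambda^2\sqrt y}$ for all $\lambda\geq 0$. Write $\tau(d\ell)=h(y)dy/y$, where $0\le h\le1$. Jensen's inequality for the probability measure $\frac14y^{-3/4}dy$ on $(0,1]$ gives
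\begin{align*}
\sE_0\exp\Big(\lambda\int_0^1A_yh(y)\frac{dy}{y}\Big)\le\sup_y\sE_0\exp\big(4\lambda y^{-1/4}h(y)A_y\big)\le e^{96\lambda^2}.
\end{align*}

We bound $B_y$ deterministically. Arcs with $N_v=1$ contribute zero. If $N_v\ge2$ and $N_v>n\sqrt y$, the $N_v-1$ gaps inside the arc have sum less than $\ell$. At least half of them, hence at least $N_v/4$, are then at most $2\ell/(N_v-1)<4L\sqrt y/n$. Using $N_v-Q_v^2\le N_v$, we find $B_y\le\frac4n\#\{j:nd_j<4L\sqrt y\}$. The integral of this bound against $dy/y$ is at most $8(\Lambda_L+\log4)$.
\end{proof}

\paragraph{The squares.}
Let $p_k=\frac1n\sum_jw_j^k$. The following lemma uses loop equations, as in \cite{Johansson}.

\begin{lemma}\label{lem:loop}
We have $\bE|p_1|^2=1/\kappa$. Fix $k\ge1$. If $s\to\infty$, then $p_k\to0$ in $\bP$-probability. If $s$ is bounded, then $p_k-p_1^k\to0$ in $\bP$-probability.
\end{lemma}

\begin{proof}
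The vector field $V=\frac1{2i}\sum_jw_j^k\partial_{\vartheta_j}$ has divergence $knp_k$, and
\begin{align*}
V\log\Delta=\frac12\sum_{j<l}(w_j^k-w_l^k)\frac{w_j+w_l}{w_j-w_l}=\frac{n^2}{2}\sum_{l=1}^kp_lp_{k-l}-\frac{kn}{2}p_k.
\end{align*}
For smooth $F$, integration by parts gives
\begin{align*}
n\,\bE[A_kF]=-\bE[VF],\qquad A_k=\Big(1+\frac cn\Big)kp_k-c\sum_{l=1}^kp_lp_{k-l}.
\end{align*}
To justify this, change variables by the flows of $\mathrm{Re}\,V$ and $\mathrm{Im}\,V$ and differentiate at time zero. These flows apply the same diffeomorphism to all coordinates, so they multiply $\Delta$ by a smooth positive function.

For $k=1$ we have $nA_1=\kappa p_1$ and $V\bar p_1=-1$, which proves the first claim. Taking $F=\bar A_k$ gives $\bE|A_k|^2\le C_k/n$. Thus $(k-c)p_k-c\sum_{l=1}^{k-1}p_lp_{k-l}\to0$ in probability, and the other claims follow by induction on $k$.
\end{proof}

When $s$ is bounded we need coordinates adapted to the M\"obius group. For $|z|<1$, let $M_z(x)=\frac{x+z}{1+\bar zx}$. Given $n\ge3$ distinct points $w_j$ on the unit circle, there is a unique $z$ in the open disc such that $\sum_jM_z^{-1}(w_j)=0$. This is the conformal barycenter \cite{DE}. Write
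\begin{align*}
z=re^{2iU},\qquad r=\tanh\tfrac t2,
\end{align*}
and choose between the two possible values of $U\in(-\pi,\pi]$ with a fair coin. Define $f_t:I\to I$ by $\tan f_t(\phi)=e^{-t}\tan\phi$. It extends to a diffeomorphism of $\T$, with
\begin{align*}
e^{2if_t(\phi)}=M_r(e^{2i\phi}),\qquad f_t'(\phi)=\frac{1-r^2}{|1+re^{2i\phi}|^2}\in[e^{-t},e^t].
\end{align*}
We choose the representatives $\vartheta_j$, and define $\phi_j\in I$, by
\begin{align}\label{coordinates}
\vartheta_j=U+f_t(\phi_j),\qquad\text{so that}\quad\sum_je^{2i\phi_j}=0.
\end{align}

A M\"obius map $M$ multiplies $\Delta$ by $\prod_j|M'(w_j)|^{(n-1)/2}$. Hence the measure $\Delta^{-2/(n-1)}dm^n$ is invariant. By normalizing the first three points, the space of configurations of distinct points becomes the product of the M\"obius group and a set of orbit representatives. The invariant measure is then the product of Haar measure and a measure on the representatives. As Haar measure is also right invariant, we may take representatives with barycenter $0$. If a group element is written as a rotation followed by $M_z$, Haar measure is $(1-|z|^2)^{-2}d^2z$ times the uniform measure on rotations. Multiplying by $\Delta^{2/(n-1)-2c/n}$ produces the factor $\prod_jf_t'(\phi_j)^{\kappa/n}$ and a function of $\Delta(\boldsymbol\phi)$. Therefore the law of $(t,U,\boldsymbol\phi)$ under $\bP$ is
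\begin{align}\label{disintegration}
\frac1{B_n}\,r(1-r^2)^{s+c}\,J\;dt\,\frac{dU}{2\pi}\,\bP^\circ(d\boldsymbol\phi),\qquad J=\prod_{j=1}^n|1+re^{2i\phi_j}|^{-2\kappa/n},
\end{align}
where $B_n$ is a constant and $\bP^\circ$ is a rotation invariant measure on $\T^n$ that does not depend on $t$. It is finite because $J\ge4^{-\kappa}$, and we normalize it to be a probability measure.

Call a sequence of rotation invariant laws of $\boldsymbol\phi\in\T^n$ \emph{regular} if, as $n\to\infty$,
\begin{itemize}
\item[(R1)] $\frac1n\sum_j\delta_{\phi_j}\to m$ in probability;
\item[(R2)] for every $\lambda>0$, the mean of $e^{\lambda\Lambda_1(\boldsymbol\phi)}$ is $O(1)$;
\item[(R3)] the variables $n^{-2}\sum_{j\ne k}\log^4|\sin(\phi_j-\phi_k)|$ are tight.
\end{itemize}

\begin{lemma}\label{lem:regular}
If $s\to\infty$, then $\bP$ is regular. If $s$ is bounded, then $\bP^\circ$ is regular, and $\sup_t\bE^\circ|J-1|^\lambda\to0$ for every $\lambda>0$.
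\end{lemma}

\begin{proof}
We begin with an estimate valid in both cases. Fix a small $\ell_1>0$, and let $\mathcal B$ be the event that every arc of length $\ell_1$ contains at most $n/5$ of the $\vartheta_j$. Under $\bP$, the conditional density of $\vartheta_1$ given the other points is proportional to $h(v)=\prod_{k\ge2}|\sin(v-\vartheta_k)|^{-2c/n}$. It is at most $h$, since $h\ge1$. Suppose that the other points satisfy the condition defining $\mathcal B$. On an arc of length $\ell_1/3$, the function $h^2$ is then at most $C$ times a product of at most $n/5$ factors $|\sin(v-\vartheta_k)|^{-4/n}$. As $|\sin|^{-4/5}$ is integrable, H\"older's inequality gives $\int h^2dm\le C$. By Cauchy--Schwarz and exchangeability,
\begin{align}\label{log4}
\bE\big[\one_{\mathcal B}\log^4|\sin(\vartheta_j-\vartheta_k)|\big]\le C(\ell_1),\qquad j\ne k.
\end{align}

Suppose $s\to\infty$. Lemma \ref{lem:loop} gives (R1). Hence $\bP(\mathcal B)\to1$, and \eqref{log4} gives (R3). Define $p$ by $1/p=1-2\lambda/n$. For large $n$ we have $1-pc=\frac{1+s-2\lambda}{n-2\lambda}\ge\frac{1-c}2$. H\"older's inequality and \eqref{Dirichlet} give $\bE e^{\lambda\Lambda_1}\le4^\lambda D_n(pc)/D_n(c)\le C4^\lambda$, which is (R2).

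For the rest of the proof, $s$ is bounded. Let $\mathcal H$ be the compact set of probability measures on the unit circle whose moments satisfy $p_k=p_1^k$ for all $k\geq 1$. It consists of the harmonic measures of the disc and the point masses, and it is M\"obius invariant. By Lemma \ref{lem:loop}, the distance from $\frac1n\sum\delta_{w_j}$ to $\mathcal H$ tends to $0$ in probability. Also $\bP(|p_1|\le0.9)\ge\frac13$ for large $n$, because $\kappa\ge2-o(1)$.

If a sequence of empirical measures has an atomless limit, then its barycenters stay away from the unit circle. Indeed, if $z\to z_*$ with $|z_*|=1$, then $M_z^{-1}(w)\to-z_*$ locally uniformly for $w\ne z_*$, and the average of the $M_z^{-1}(w_j)$ would tend to $-z_*\ne0$. By compactness of $\mathcal H\cap\{|p_1|\le0.9\}$, there is thus a constant $t_0$ such that $\mathcal A=\{t\le t_0\}$ satisfies $\bP(\mathcal A)\ge\frac14$ for large $n$. On $\mathcal A$ we have $J\asymp1$, so \eqref{disintegration} implies
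\begin{align}\label{comparison}
\bE^\circ F(\boldsymbol\phi)\le C\,\bE[\one_{\mathcal A}F(\boldsymbol\phi)]\qquad\text{for all }F\ge0.
\end{align}

On $\mathcal A$, the M\"obius maps in \eqref{coordinates} range over a compact set and are uniformly bi-Lipschitz. So on $\mathcal A$, outside an event of probability $o(1)$, the empirical measure of the $e^{2i\phi_j}$ is at distance $o(1)$ from $\mathcal H$. Its first moment vanishes, so it is at distance $o(1)$ from the uniform measure. With \eqref{comparison}, this proves (R1). It also shows that $\bP(\mathcal A\setminus\mathcal B)\to0$ if $\ell_1$ is small enough. Then \eqref{log4} and \eqref{comparison} give (R3).

We turn to (R2). Since $\sum e^{2i\phi_j}=0$, a sufficiently short arc contains at most $N=\lfloor0.6n\rfloor$ of the $\phi_j$. We can therefore cut $\T$ into a fixed number of equal arcs such that, on $\mathcal A$, any three consecutive arcs contain at most $N$ of the $\vartheta_j$. There are at most $C^n$ assignments of the indices to the arcs with this property. Fix one, and write $j\sim k$ if $j\ne k$ are assigned to equal or adjacent arcs. On the corresponding set of configurations,
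\begin{align*}
\Delta^{-3c/n}\le C^n\prod_{j=1}^nF_j,\qquad F_j=\prod_{k\sim j}|\sin(\vartheta_j-\vartheta_k)|^{-3/(2n)}.
\end{align*}
Finner's inequality \cite{Finner} states that $\int\prod F_j\le\prod\|F_j\|_{L^N}$ on a product probability space, provided that each variable occurs in at most $N$ of the functions $F_j\geq 0$. This is the case here, and $\|F_j\|_{L^N}\le\int|\sin|^{-0.9}dm$. Hence $\int_{\mathcal A}\Delta^{-3c/n}dm^n\le C^n$. By H\"older's inequality,
\begin{align*}
\bE[\one_{\mathcal A}\Phi(\boldsymbol\vartheta)^{1/3}]\le C^n\Big(\int\Phi\,dm^n\Big)^{1/3}\qquad\text{for all }\Phi\ge0.
\end{align*}
We apply this to
\begin{align*}
\Phi_1(\boldsymbol\vartheta)=e^{n\Lambda_1(\boldsymbol\vartheta)/2},\qquad \Phi_2(\boldsymbol\vartheta)=\int_\T\prod_j|\sin(\vartheta_j-v)|^{-1/2}dm(v).
\end{align*}
Both have integral at most $C^n$, and $\Phi_i(\boldsymbol\phi)\le C^n\Phi_i(\boldsymbol\vartheta)$ on $\mathcal A$. By \eqref{comparison}, $\bE^\circ\Phi_i^{1/3}\le C^n$. Jensen's inequality then gives $\bE^\circ\Phi_i^{\lambda/n}\le C^\lambda$ for $n\ge3\lambda$. For $i=1$ this is (R2).

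Finally, $|1+re^{2i\phi}|\ge|\cos\phi|$. By rotation invariance and Jensen's inequality, $\bE^\circ J^\lambda\le\bE^\circ\Phi_2^{4\kappa\lambda/n}=O(1)$ for every $\lambda>0$, uniformly in $t$. Expanding $\log J$ in a Fourier series and using rotation invariance again,
\begin{align*}
\bE^\circ\log^2J=2\kappa^2\sum_{k\ge1}\frac{r^{2k}}{k^2}\,\bE^\circ\Big|\frac1n\sum_je^{2ik\phi_j}\Big|^2 .
\end{align*}
By (R1) this tends to $0$ uniformly in $t$. Together with the moment bounds, this proves the last claim.
\end{proof}

\paragraph{The determinant.}
Let $\mathsf G_t$ be the integral operator on $L^2(I,m)$ with kernel $G(f_t(\phi)-f_t(\phi'))$. It is Hilbert--Schmidt, and it is nonnegative because
\begin{align}\label{Fourier}
2G(x)=\sum_{h\in\Z+1/2}\frac{e^{2ihx}}{|h|}.
\end{align}
For a Hilbert--Schmidt operator $A$ with eigenvalues $\lambda_i$, let $\dett(1+A)=\prod(1+\lambda_i)e^{-\lambda_i}$. This is continuous in the Hilbert--Schmidt norm \cite[Chapter 9]{Simon}.

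\begin{lemma}\label{lem:det}
For $c\ge0$ and $t>0$,
\begin{align*}
\dett(1+2c\,\mathsf G_0)^{-1/2}=\frac{(4e^\gamma)^c\,\Gamma(\frac12+c)}{\sqrt\pi},\qquad \dett(1+2\mathsf G_t)^{-1/2}=\frac{2e^\gamma\sinh t}{\sqrt{\Omega(t)}}.
\end{align*}
\end{lemma}

\begin{proof}
Below, $h$ and $h'$ are half-integers and $N\to\infty$ is an integer. The eigenvalues of $2\mathsf G_0$ are the numbers $1/|h|$. The first formula follows from
\begin{align*}
\sum_{0<h<N}\frac1h=\log(4e^\gamma N)+o(1),\qquad\prod_{0<h<N}\Big(1+\frac ch\Big)\sim\frac{\sqrt\pi\,N^c}{\Gamma(\frac12+c)}.
\end{align*}

For the second formula, truncate \eqref{Fourier} to $|h|<N$. The resulting operators $A_N$ converge to $2\mathsf G_t$ in the Hilbert--Schmidt norm, and $e^{\operatorname{tr}A_N}\sim(4e^\gamma N)^2$. By the mean value property, the functions $e^{2ihf_t}$ have Gram matrix $\Sigma=(r^{|h-h'|})$. This $2N\times2N$ matrix has determinant $(1-r^2)^{2N-1}$. The matrix $(1-r^2)\Sigma^{-1}$ is tridiagonal, with diagonal $(1,1+r^2,\ldots,1+r^2,1)$ and off-diagonal entries $-r$. Hence
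\begin{align*}
\det(1+A_N)=\det\big(1+\operatorname{diag}(1/|h|)\,\Sigma\big)=\frac{\det B}{1-r^2},
\end{align*}
where $B$ is tridiagonal with off-diagonal entries $-r$ and diagonal entries $b_h=1+r^2+(1-r^2)/|h|$, except that $r^2$ is subtracted at both ends.

Restricting $B$ to even and odd vectors gives $\det B=\det B_+\det B_-$. Here $B_\pm$ is the block $0<h<N$ of $B$, with $b_{1/2}$ replaced by $b_{1/2}\mp r$. The recursion for principal minors gives $\det B_\pm=y_{N+1/2}-r^2y_{N-1/2}$, where
\begin{align*}
y_{1/2}=1,\qquad y_{3/2}=3-r^2\mp r,\qquad y_{h+1}=b_hy_h-r^2y_{h-1}\quad(h\ge\tfrac32).
\end{align*}
The key observation is that $h\mapsto h$ solves this recursion. It follows that $hy_{h+1}-(h+1)y_h$ is multiplied by $r^2$ at each step, and so equals $-\frac12(r\pm1)r^{2h}$. Divide by $h(h+1)$ and sum over $h$. Since $\sum_{h>0}\frac{r^{2h}}{h(h+1)}=\frac2r-\frac{(1-r^2)t}{r^2}$ and $\coth t=\frac{1+r^2}{2r}$, we obtain
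\begin{align*}
\lim_{h\to\infty}\frac{y_h}{h}=2-\frac{r\pm1}{2}\Big(\frac2r-\frac{(1-r^2)t}{r^2}\Big)=\frac{1\mp r}{r}\big(t\pm(t\coth t-1)\big).
\end{align*}
Therefore
\begin{align*}
\det(1+A_N)\sim N^2\,\frac{(1-r^2)^2}{r^2}\,\Omega(t)=\frac{4N^2\,\Omega(t)}{\sinh^2t}.
\end{align*}
Multiplying by $e^{-\operatorname{tr}A_N}$ completes the proof.
\end{proof}

\section{Proof of Theorems \ref{thm:threshold}--\ref{thm:linear}}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
We may assume $b=-\beta>0$. At any configuration, the antipodal pairs are the edges of disjoint complete bipartite graphs $K_{p,q}$ with $p+q\le n$, and every such $K_{p,q}$ occurs at some configuration. In local coordinates, the integrand is comparable to a product of functions $\prod_{j\le p,\,k\le q}|x_j-y_k|^{-b}$ in disjoint sets of variables.

Such a function is homogeneous of degree $-bpq$ in $p+q-1$ relative coordinates. It is therefore not locally integrable if $b':=bpq/(p+q-1)\ge1$. Conversely, by symmetry each edge of $K_{p,q}$ lies in a fraction $(p+q-1)/(pq)$ of the spanning trees. By the inequality of arithmetic and geometric means, the function is at most the average over spanning trees $\mathcal T$ of $\prod_{jk\in\mathcal T}|x_j-y_k|^{-b'}$. This is locally integrable if $b'<1$. Finally, $pq/(p+q-1)$ is nondecreasing in $p\geq 1$ and in $q\ge1$, so its maximum is $\lfloor n^2/4\rfloor/(n-1)$.
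\end{proof}

We now assume that $s$ is bounded, and return to regime (i) at the end. We use the coordinates \eqref{coordinates}, and a kernel $K$ on $I^2$ stands for the array $K(\phi_j,\phi_k)$. The vectors $v=(\cos\phi,e^{-t}\sin\phi)$ and $v'=(\cos\phi',e^{-t}\sin\phi')$ have arguments $f_t(\phi)$ and $f_t(\phi')$. From $|\cot\frac x2|=(1+\cos x)/|\sin x|$ we get
\begin{align}\label{def K}
G(f_t(\phi)-f_t(\phi'))=t+K_t(\phi,\phi'),\qquad K_t(\phi,\phi')=\log\frac{|v||v'|+v\cdot v'}{|\sin(\phi-\phi')|}.
\end{align}
The numerator lies between $2\cos\phi\cos\phi'$ and $2$. Hence $K_t(\phi,\phi')$ is jointly continuous for $t\in[0,\infty]$ and distinct $\phi,\phi'\in I$, and
\begin{align}\label{K bound}
|K_t(\phi,\phi')|\le\log2+\big|\log|\sin(\phi-\phi')|\big|+|\log\cos\phi|+|\log\cos\phi'|.
\end{align}
By \eqref{def K}, $\qf{G}=t(1-Q^2/n)+\qf{K_t}$. We absorb the term $-tQ^2/n$ into the law of the signs. Define
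\begin{align*}
\bP_t=\frac{dU}{2\pi}\otimes\bP^\circ\otimes\sP_{ct},\qquad W=Je^{c\qf{K_t}},\qquad\rho_n(t)=r(1+r)^{2c}(1-r^2)^s\,\Theta_n(ct).
\end{align*}
Let $\mathbb P$ denote the law \eqref{process}, together with the coin flip. By \eqref{factorization}, \eqref{disintegration} and the identity $e^t(1-r^2)=(1+r)^2$, the law of $(t,U,\boldsymbol\phi,\boldsymbol\sigma)$ under $\mathbb P$ is proportional to $\rho_n(t)\,W\,dt\,d\bP_t$, and
\begin{align}\label{Z exact}
\frac{Z_n}{(2\pi)^n}=\frac{D_n(c)}{B_n}\int_0^\infty\rho_n(t)\,\bE_tW\,dt.
\end{align}
In particular, under $\mathbb P$ the angle $U$ is uniform and independent of $(t,\boldsymbol\phi,\boldsymbol\sigma)$. By Lemma \ref{lem:regular}, $B_n\sim\int_0^\infty r(1-r^2)^{s+c}dt=1/(s+c)$. By \eqref{Dyson}, $D_n(c)\sim e^{-\gamma}n/(1+s)$. Thus
\begin{align}\label{prefactor}
D_n(c)/B_n\sim e^{-\gamma}n.
\end{align}
It remains to understand $W$. The function
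\begin{align*}
\Psi(t)=e^\gamma(1-e^{-2t})\sqrt{\frac{1+2t}{\Omega(t)}}
\end{align*}
extends to a positive continuous function on $[0,\infty]$, with $\Psi(0)=2e^\gamma$ and $\Psi(\infty)=e^\gamma$.

\begin{proposition}\label{prop:W}
Suppose that $s$ is bounded and that $t=t_n\to t_*\in[0,\infty]$, possibly along a subsequence.
\begin{itemize}
\item[(a)] $\bE_tW\to\Psi(t_*)$.
\item[(b)] If $\bP_t(E_n)\to0$, then $\bE_t[W\one_{E_n}]\to0$.
\item[(c)] If $t_*=\infty$, then $\bE_t[W\one_{Q\in S_n}]-e^\gamma\,\bP_t(Q\in S_n)\to0$ for all sets $S_n\subset\Z$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: short distances.} Let $\varepsilon=e^{-t}$ and $Y_1=\qf{G-G_\varepsilon}$. Since $f_t'\ge\varepsilon$, we have $\Lambda_\varepsilon(\boldsymbol\vartheta)\le\Lambda_1(\boldsymbol\phi)$. By Lemmas \ref{lem:signs}(b), \ref{lem:short} and \ref{lem:regular}, for every $\lambda>0$,
\begin{align}\label{moments}
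\bE^\circ\sE_a(Je^{cY_1})^\lambda=O(1)\qquad\text{uniformly in }a,t\ge0.
\end{align}
Moreover, by \eqref{one scale} and \eqref{GL},
\begin{align}\label{crude}
\qf{G}\le Y_1+G_\varepsilon(0)\le Y_1+t+C.
\end{align}

\emph{Step 2: convergence in law.} Let $H=\sum_i\lambda_ih_i\otimes h_i$ be a finite sum, where the $h_i$ are real trigonometric polynomials on $\T$. Such kernels are dense among the symmetric kernels in $L^2(m\otimes m)$. We claim that
\begin{align}\label{L2}
\|K_t-H\|\to\|K_{t_*}-H\|_{L^2(m\otimes m)}\qquad\text{in }\bP^\circ\text{-probability}.
\end{align}
Away from the diagonal and the boundary of $I^2$, the convergence follows from (R1) and the continuity of $K$. Each $\phi_j$ is uniform, so \eqref{K bound} and (R3) show that $n^{-2}\sum_{j\ne k}K_t(\phi_j,\phi_k)^4$ is tight. By Cauchy--Schwarz and (R1), a thin neighborhood of the diagonal and the boundary makes an arbitrarily small contribution. This proves \eqref{L2}. By Lemma \ref{lem:signs}(c), $\qf{H}$ therefore approximates $\qf{K_t}$ in probability, uniformly over the laws $\sP_a$, when $H$ is close to $K_{t_*}$ in $L^2$ and $n$ is large. Now
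\begin{align*}
\qf{H}=\sum_i\lambda_i\Big(\frac1n\sum_jh_i(\phi_j)^2-\xi_n(h_i)^2\Big),\qquad\xi_n(h)=\frac1{\sqrt n}\sum_j\sigma_jh(\phi_j).
\end{align*}
Let $\xi$ be Gaussian white noise on $L^2(m)$.

If $t_*<\infty$, we work under $\bP^\circ\otimes\sP_0$. By (R1) and the central limit theorem, the $\xi_n(h_i)$ converge jointly to the $\xi(h_i)$. So $\qf{H}$ converges to minus the double Wiener--It\^o integral of $H$, which depends continuously on $H\in L^2$. Approximating $t_*+K_{t_*}$ by such kernels, we find
\begin{align}\label{chaos}
\qf{G}\xrightarrow{\ \mathrm{law}\ }\mathcal X_{t_*}=\sum_i\alpha_i(1-\xi_i^2),\qquad\mathbb E\,e^{\lambda\mathcal X_{t_*}}=\dett(1+2\lambda\mathsf G_{t_*})^{-1/2}\quad(\lambda\ge0),
\end{align}
where the $\alpha_i$ are the eigenvalues of $\mathsf G_{t_*}$ and the $\xi_i$ are independent standard Gaussians.

If $t_*=\infty$, we work under $\bP_t$. Then $Q/\sqrt n\to0$ in probability, by Lemma \ref{lem:signs}(a). Given $Q$, the set $\{j:\sigma_j=1\}$ is a uniform sample of $(n+Q)/2$ indices. By the central limit theorem for sampling without replacement from a bounded population \cite{Hajek}, the $\xi_n(h_i)$ converge jointly to the $\xi(h_i-\int h_i\,dm)$. Hence $\qf{K_t}$ converges in law to a variable $\mathcal Y$ whose law does not depend on the sequence $t_n\to\infty$. The argument and the limit are unchanged if we condition on events $\{Q\in S_n\}$ whose probabilities are bounded below.

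\emph{Step 3: the case $t_*<\infty$.} For any event $E$ and any $t$,
\begin{align}\label{untilt}
\bE_t[W\one_E]=\frac{\bE_0[Je^{c(\qf{G}-t)}\one_E]}{\Theta_n(ct)}.
\end{align}
Here the signs are uniform under $\bP_0$, while $J$ and $\qf G$ are still evaluated at $t$. By \eqref{moments} and \eqref{crude}, $Je^{c(\qf{G}-t)}$ is bounded in $L^2(\bP_0)$. We also have $J\to1$ in probability, $c\to1$, and $\Theta_n(ct)\to(1+2t_*)^{-1/2}$. By \eqref{chaos} and Lemma \ref{lem:det},
\begin{align*}
\bE_tW\to e^{-t_*}\sqrt{1+2t_*}\;\dett(1+2\mathsf G_{t_*})^{-1/2}=\Psi(t_*).
\end{align*}
For (b), note that $\bP_0(E_n)\le\sP_0(Q^2>xn)+e^{tx}\bP_t(E_n)\le1/x+o(1)$ for every $x>0$. So $\bP_0(E_n)\to0$, and we apply Cauchy--Schwarz in \eqref{untilt}.

\emph{Step 4: the case $t_*=\infty$.} We first show that $W$ is uniformly integrable under $\bP_t$. For a large constant $A$, let
\begin{align*}
R=\max\Big\{1,\Big(\frac An\sum_j|\tan\phi_j|^{1/2}\Big)^2\Big\},\qquad E=\{R>e^{t/20}\}.
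\end{align*}
Each $\phi_j$ is uniform, so $\bE^\circ R^{1/2}\le C$ and $\bP^\circ(E)\le Ce^{-t/40}$. By \eqref{untilt}, Cauchy--Schwarz and Lemma \ref{lem:signs}(a),
\begin{align}\label{bad}
\bE_t[W\one_E]\le C\sqrt{1+t}\;e^{t/n-t/80}\to0.
\end{align}
On $E^c$, put $L=R\varepsilon\in[\varepsilon,1]$ and $Y_2=\qf{G_L-G_L(0)}$. By \eqref{one scale}, $\qf{G_\varepsilon-G_L}\le G_\varepsilon(0)-G_L(0)$. Hence $\qf{G}\le Y_1+Y_2+G_\varepsilon(0)-G_L(0)Q^2/n$. By \eqref{GL}, with an absolute constant $C_0$,
\begin{align}\label{fine}
\qf{K_t}\le C_0+Y_1+Y_2+Y_3,\qquad Y_3=(C_0+\log R)\frac{Q^2}{n}.
\end{align}
Since $|f_t(\phi)|\le\varepsilon|\tan\phi|$, \eqref{GL} also gives, with an absolute constant $C_1$,
\begin{align*}
\|G_L-G_L(0)\|^2\le\frac{C_1}{nR^{1/2}}\sum_j|\tan\phi_j|^{1/2}\le\frac{C_1}{A}.
\end{align*}
For $A$ large enough, Lemma \ref{lem:signs}(c) yields $\sE_{ct}e^{8cY_2}\le C$. For large $n$ we have $8(C_0+\log R)\le t/2$ on $E^c$, so Lemma \ref{lem:signs}(a) yields
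\begin{align*}
\sE_{ct}e^{8cY_3}\le e^{8(C_0+\log R)/n}\,\sE_{ct}e^{ct(Q^2-\iota)/(2n)}\le CR^{1/2}.
\end{align*}
Combine these two bounds with \eqref{moments} and \eqref{fine}. H\"older's inequality with exponents $2,4,4$ gives $\bE_t[W^2\one_{E^c}]\le C$. Together with \eqref{bad}, this proves uniform integrability, and hence (b).

By Step 2, $\bE_tW\to\mathbb E\,e^{\mathcal Y}$ for every sequence $t_n\to\infty$. If $t_n$ grows slowly enough, Step 3 shows that this limit is $\lim_{t\to\infty}\Psi(t)=e^\gamma$. This proves (a). For (c), pass to a subsequence along which $\bP_t(Q\in S_n)$ converges. If the limit is zero, use (b). Otherwise, use uniform integrability and the last sentence of Step 2.
\end{proof}

Since $[0,\infty]$ is compact, Proposition \ref{prop:W}(a) implies that $\bE_tW\to\Psi(t)$ uniformly in $t\ge0$. In the same way, part (b) and the positivity of $\Psi$ imply that, for events $E_n$ which may depend on $t$,
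\begin{align}\label{transfer}
\sup_{t\ge0}\bP_t(E_n)\to0\quad\Longrightarrow\quad\mathbb P(E_n)\le\frac{\sup_t\bE_t[W\one_{E_n}]}{\inf_t\bE_tW}\to0.
\end{align}
By (R1), Lemma \ref{lem:signs}(c) and \eqref{transfer}, the empirical measure of the pairs $(\phi_j,\sigma_j)$ converges in $\mathbb P$-probability to the uniform measure on $I\times\{\pm1\}$. The map $(\phi,\sigma)\mapsto\sigma e^{i(U+f_t(\phi))}$ sends this measure to $\nu_{t,U}$, where we set $\nu_{\infty,U}=\frac12(\delta_U+\delta_{U+\pi})$. The map is jointly continuous in $t\in[0,\infty]$, $U$ and $\phi\in I$. Therefore, for every continuous $2\pi$-periodic $g$,
\begin{align}\label{shape}
\int g\,d\mu_n-\int g\,d\nu_{t,U}\to0\qquad\text{in }\mathbb P\text{-probability}.
\end{align}

\begin{proof}[Proof of Theorems \ref{thm:empirical} and \ref{thm:Z}]
\emph{Regime (ii).} Here $s\to s_0>0$ and $\rho_n(t)\le4\cosh^{-2s}(t/2)$. Since $1-e^{-2t}=4r/(1+r)^2$, for each $t>0$ we have
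\begin{align*}
e^{-\gamma}\rho_n(t)\,\bE_tW\to\frac{r(1+r)^2(1-r^2)^{s_0}(1-e^{-2t})}{\sqrt{\Omega(t)}}=4\omega_{s_0}(t).
\end{align*}
By dominated convergence this also holds in $L^1(0,\infty)$. The asymptotics of $Z_n$ follow from \eqref{Z exact} and \eqref{prefactor}. Moreover, $t$ converges in law to $T$, and \eqref{shape} gives the limit of $\mu_n$.

\emph{Regime (iii).} Here $s\to0$. Using $1-r^2=(1+r)^2e^{-t}$ and $s=cu/n$, we find for $q\in n+2\Z$ that
\begin{align}\label{joint}
\rho_n(t)\,\bP_t(Q=q)=r(1+r)^{2c+2s}\,\sP_0(Q=q)\,e^{-ct(u+q^2)/n}.
\end{align}
We compare this with the measure $\pi_n$ on $(0,\infty)\times(n+2\Z)$ with density $4\sqrt{2/(\pi n)}\,e^{-ct(u+q^2)/n}$. Its total mass is
\begin{align*}
|\pi_n|=\frac1c\sqrt{\frac{32n}{\pi}}\sum_{q\in n+2\Z}\frac1{u+q^2}.
\end{align*}
Under $\pi_n/|\pi_n|$, the variable $q$ has weights proportional to $1/(u+q^2)$, and $ct(u+q^2)/n$ is an independent standard exponential variable. In particular, both $q^2/(2+u)$ and $n/((2+u)t)$ are tight. As $u=o(n)$, it follows that $q^2/n\to0$ and $t\to\infty$ in probability.

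By the local limit theorem for the binomial distribution, the ratio of \eqref{joint} to the density of $\pi_n$ is bounded and tends to $1$ in $\pi_n/|\pi_n|$-probability. By Proposition \ref{prop:W}, the sum $\sum_q|\bE_t[W\one_{Q=q}]-e^\gamma\bP_t(Q=q)|$ is bounded, and tends to $0$ as $n,t\to\infty$. Hence the measure with density $e^{-\gamma}\rho_n(t)\bE_t[W\one_{Q=q}]$ differs from $\pi_n$ by $o(|\pi_n|)$ in total variation. By \eqref{Z exact} and \eqref{prefactor}, $Z_n\sim(2\pi)^nn|\pi_n|$, as claimed. We have also shown that
\begin{align}\label{TV}
\text{the law of $(t,Q)$ under $\mathbb P$ is within $o(1)$ of $\pi_n/|\pi_n|$ in total variation.}
\end{align}
In particular $t\to\infty$ in $\mathbb P$-probability, and \eqref{shape} gives the limit of $\mu_n$.

\emph{Regime (i).} Now $s\to\infty$, and we take the representatives $\vartheta_j$ in $I$. We may pass to a subsequence along which $c\to c_0\in[0,1]$. By Lemma \ref{lem:regular}, $\bP$ is regular. The proof of \eqref{chaos} used only regularity, so it applies with $\boldsymbol\phi=\boldsymbol\vartheta$ and $t=0$. Thus $\qf{G}\to\mathcal X_0$ in law under $\bP\otimes\sP_0$. Since $\qf{G}\le\qf{G-G_1}+C$, Lemma \ref{lem:short} and (R2) show that $e^{c\qf{G}}$ is bounded in $L^2$. By Lemma \ref{lem:det},
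\begin{align*}
\bE\,\sE_0e^{c\qf{G}}\to\frac{(4e^\gamma)^{c_0}\,\Gamma(\frac12+c_0)}{\sqrt\pi}.
\end{align*}
As $D_n(c)\sim e^{-\gamma c}\Gamma(1-c)$, the asymptotics of $Z_n$ follow from \eqref{Z as expectation}. Finally, $\mu_n\to\frac{d\theta}{2\pi}$ in probability under $\bP\otimes\sP_0$, by (R1). The same holds under $\mathbb P$, whose density with respect to $\bP\otimes\sP_0$ is bounded in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Take $U_n=U$ and $Q_n=Q$. They are independent, and the claim about the law of $Q_n$ is contained in \eqref{TV}. Also by \eqref{TV}, $n/((2+u)t)$ is tight under $\mathbb P$.

(a) If $g(\theta+\pi)=-g(\theta)$, then
\begin{align*}
\sum_jg(\theta_j)-Qg(U)=\sum_j\sigma_jh_j,\qquad h_j=g(U+f_t(\phi_j))-g(U).
\end{align*}
By Lemma \ref{lem:signs}(c), $\bE_t(\sum\sigma_jh_j)^2\le Cn\int f_t^2\,dm\le Cne^{-t}$. By Markov's inequality and \eqref{transfer}, the variable $e^{t/2}n^{-1/2}\sum\sigma_jh_j$ is tight under $\mathbb P$. Since $n/(2+u)\to\infty$ and $n/((2+u)t)$ is tight, $ne^{-t}/(2+u)\to0$ in probability. This proves the first claim. If $u\to\infty$, a Riemann sum approximation shows that $Q/\sqrt u$ converges in law to $\mathcal C$, which gives the second claim.

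(b) If $u=o(n/\log n)$, then $t/\log n\to\infty$ in probability. Each $\phi_j$ is uniform under $\bP^\circ$. By a union bound, (R1) and \eqref{transfer}, the following holds with $\mathbb P$-probability $1-o(1)$: we have $\max_j|\tan\phi_j|\le n^2$, and each of the intervals $[1,2]$ and $[-2,-1]$ contains some $\tan\phi_j$. On this event, $|f_t(\phi_j)|\le n^2e^{-t}$ for all $j$. The difference in the first claim is then at most $Cn^3e^{-t}$ in absolute value, which tends to $0$ in probability. On the same event, $e^{-t}\le\mathrm{diam}_n\le2n^2e^{-t}$ once $t$ is large. Hence $t^{-1}\log(1/\mathrm{diam}_n)\to1$ in probability, and the second claim follows from \eqref{TV}.
\end{proof}

\end{document}
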